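\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{A Short Proof of the Optimization Guarantees for\\ Unfolded ISTA and ADMM Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
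\maketitle

\begin{abstract}
Unfolded networks solve linear inverse problems by learning the matrices of an iterative algorithm. For two such networks, LISTA and ADMM-CSNet with smooth soft-thresholding, Shah et al.\ bounded the Hessian near a Gaussian initialization and deduced that the training loss satisfies a Polyak--{\L}ojasiewicz-type (PL$^*$) condition. We give a short proof of this result. It consists of one estimate for a single layer, common to both networks, followed by the chain rule. Randomness enters the upper bounds only through the spectral norms of the initial weights. We recover all the upper bounds without logarithmic factors and with exponentially small failure probability. The argument also shows that the Hessian of the whole output vector has norm $O(1/\sqrt m)$ at width $m$, where the earlier bound was $\tilde O(\sqrt m)$. The original statement contains a lower bound of order $1/\sqrt m$ as well. This fails for zero inputs, and we prove it for observations of non-vanishing average power.
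\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{ecovering} a vector from a few noisy linear measurements is a basic task in signal processing. When the vector is sparse, two standard solvers are the iterative soft-thresholding algorithm (ISTA) and the alternating direction method of multipliers (ADMM). Unfolding turns a fixed number of their iterations into layers with trainable matrices. This leads to learned ISTA (LISTA) \cite{Gregor} and to the ADMM compressive sensing network (ADMM-CSNet) \cite{Yang}.

Training these networks is a non-convex problem. In \cite{Landscape}, Liu, Zhu, and Belkin showed that gradient descent converges exponentially fast if the loss satisfies the PL$^*$ condition on a sufficiently large ball. They also showed that a well-conditioned initial tangent kernel and a small model Hessian imply this condition. In \cite{Shah}, following the conference paper \cite{Pu}, Shah, Pradhan, Pu, Randhi, Rodrigues, and Eldar applied this approach to LISTA and ADMM-CSNet; see \cite{Survey} for context. Their main theorem is a Hessian bound \cite[Theorem~4]{Shah}, from which they obtain a threshold on the number of training samples \cite[Theorem~5]{Shah}.

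The proof in \cite{Shah}, which is the only one we know of, adapts the method of \cite{Linearity}. It expands the Hessian in blocks indexed by pairs of layers and estimates six kinds of second-derivative tensors for each network. Eight further lemmas then control the $l_\infty$-norm of the back-propagated gradients. These use coordinate-wise Gaussian and chi-square concentration at initialization, followed by a perturbation analysis over the ball.

Such an analysis is needed in \cite{Linearity} because the output there is $m^{-1/2}$ times the inner product of the last layer with a vector of length about $\sqrt m$. In an unfolded network, the output is $m^{-1/2}$ times the last layer itself. It therefore suffices to show that the last layer has bounded first and second derivatives, and this property is preserved under composition.

The tools we use have precedents. Roulet and Harchaoui \cite{Roulet} propagate smoothness constants through a general chain of layers. Davis and Drusvyatskiy \cite{Davis} propagate first and second directional derivatives with constants independent of the width. Our chain-rule step is of this standard kind. The closest Hessian estimate is that of Banerjee et al.\ \cite{Banerjee}. For scalar-output feed-forward networks with a unit-norm initial readout, they remove the logarithms from both the Hessian bound and the $l_\infty$ bound, while keeping the block expansion of \cite{Linearity}. The role of an explicit output scale was emphasized in \cite{Chizat}. Our contributions are the following:
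\begin{itemize}
\item We write a layer of either network as one map acting on the weights and the iterates together. In a suitable norm, its first two derivatives are bounded independently of the dimensions (Lemma~\ref{lem:layer}).
\item We read off all the upper bounds of \cite[Theorem~4]{Shah} from this estimate (Theorem~\ref{thm:upper}). No block expansion, coordinate-wise concentration, or comparison with the initial gradients is needed.
\item We bound the Hessian of the whole output vector by $O(1/\sqrt m)$. This is the bound that the PL$^*$ argument requires, and it gives the threshold of \cite[Theorem~5]{Shah} in a stronger form (Theorem~\ref{thm:PL}).
\item We show that the lower bound stated in \cite[Theorem~4]{Shah} needs a non-degeneracy assumption, and prove it under one (Theorem~\ref{thm:lower}). The optimization guarantee does not use this result.
\end{itemize}

\textbf{Outline:} Section~II defines the networks and recalls the statements to be proved. Section~III reduces the PL$^*$ condition to a Hessian bound. Section~IV proves that bound, first for one layer and then for $L$ layers, and derives the threshold. Section~V concludes, and the Appendix treats the lower bound.

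\textbf{Notations:} We write $[L]=\{1,\dots,L\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, $B(\bw_0,R)$ is a closed Euclidean ball, and $\odot$ is the entry-wise product. Scalar functions act on vectors entry-wise. A tilde on $O$ or $\Omega$ hides logarithmic factors. The derivatives $DF$ and $D^2F$ are regarded as linear and bilinear maps. For a bilinear map $\mathbf{B}$ with values in $\R^m$,
\[
\|\mathbf{B}\|=\sup_{\|\br\|=\|\br'\|=1}\|\mathbf{B}[\br,\br']\|,\qquad
\|\mathbf{B}\|_{2,2,1}=\sup_{\|\br\|=\|\br'\|=1}\|\mathbf{B}[\br,\br']\|_1 .
\]
For $\bp,\bq\in\R^m$, we use the elementary inequalities
\begin{equation}
\|\bp\|_\infty\le\|\bp\|\le\|\bp\|_1\le\sqrt m\,\|\bp\|,\qquad
\|\bp\odot\bq\|_1\le\|\bp\|\,\|\bq\|.
\label{eq:norms}
\end{equation}

\section{Problem Formulation}

\subsection{LISTA and ADMM-CSNet}

Let $\by\in\R^n$ be a noisy linear observation of a target in $\R^m$, where $n\le m$. Layer $l\in[L]$ has weights $W^l=[W_1^l\ W_2^l]$, with $W_1^l\in\R^{m\times n}$ and $W_2^l\in\R^{m\times m}$. The vector $\bw\in\R^P$ lists all $P=Lm(m+n)$ weights. For a fixed threshold $\lambda>0$, the smooth soft-thresholding function is
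\begin{equation}
\sigma(t)=\log(1+e^{t-\lambda})-\log(1+e^{-t-\lambda}).
\label{eq:sigma}
\end{equation}
With the normalization of \cite{Shah}, LISTA starts from $\bx^0$ and computes
\[
\bx^l=\sigma\Big(\frac{W_1^l\by}{\sqrt n}+\frac{W_2^l\bx^{l-1}}{\sqrt m}\Big),\qquad \bff=\frac{\bx^L}{\sqrt m}.
\]
ADMM-CSNet starts from $\bz^0,\bu^0$ and computes
\[
\bx^l=\frac{W_1^l\by}{\sqrt n}+\frac{W_2^l(\bz^{l-1}-\bu^{l-1})}{\sqrt m},\quad
\bz^l=\sigma(\bx^l+\bu^{l-1}),\quad
\bu^l=\bu^{l-1}+\bx^l-\bz^l,\quad
\bff=\frac{\bz^L}{\sqrt m}.
\]
Both are instances of the recursion
\begin{equation}
\bh^l=\begin{bmatrix}\by/\sqrt n\\ (\bg^{l-1}-\bu^{l-1})/\sqrt m\end{bmatrix},\quad
\ba^l=W^l\bh^l+\bu^{l-1},\quad
\bg^l=\sigma(\ba^l),\quad
\bu^l=\psi(\ba^l),\quad
\bff=\frac{\bg^L}{\sqrt m}.
\label{eq:net}
\end{equation}
For LISTA, take $\bg^l=\bx^l$, $\bu^0=0$, and $\psi=0$. For ADMM-CSNet, take $\bg^l=\bz^l$ and $\psi(t)=t-\sigma(t)$. In the latter case, $\ba^l=\bx^l+\bu^{l-1}$ is the variable familiar from the Douglas--Rachford form of ADMM \cite{Eckstein}.

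\subsection{Problem Formulation}

Given samples $\{\by_i,\bx_i\}_{i\in[T]}$, let $\bff_i(\bw)$ be the output for $\by_i$. The training loss is $\cL(\bw)=\frac12\sum_i\|\bff_i(\bw)-\bx_i\|^2$. Let $J(\bw)\in\R^{mT\times P}$ be the Jacobian of the stacked outputs, and let $K(\bw)=J(\bw)J(\bw)^\top$ be the tangent kernel.

\begin{definition}
The loss satisfies the $\mu$-PL$^*$ condition on a set if $\|\nabla\cL(\bw)\|^2\ge\mu\cL(\bw)$ at every point $\bw$ of that set.
\end{definition}

For one input, let $\bH=D^2\bff(\bw)$. Let $H_s$ be the Hessian matrix of the coordinate $f_s$, and let $H_s^{l_1,l_2}$ be its block for layers $l_1$ and $l_2$. Then
\begin{equation}
\max_{s\in[m]}\|H_s\|\le\|\bH\|\le\sum_{s\in[m]}\|H_s\|.
\label{eq:sandwich}
\end{equation}
The theorem of \cite{Shah} also involves the quantities $\cQ_\infty(f_s)=\max_{l\in[L]}\|\partial f_s/\partial\bg^l\|_\infty$ and
\[
\cQ_{2,2,1}=\max_{l_1,l_2,l_3}\Bigg\{
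\Big\|\frac{\partial^2\bg^{l_1}}{(\partial\bw^{l_1})^2}\Big\|_{2,2,1},\
\Big\|\frac{\partial\bg^{l_1}}{\partial\bw^{l_1}}\Big\|
\Big\|\frac{\partial^2\bg^{l_2}}{\partial\bg^{l_2-1}\partial\bw^{l_2}}\Big\|_{2,2,1},\
\Big\|\frac{\partial\bg^{l_1}}{\partial\bw^{l_1}}\Big\|
\Big\|\frac{\partial\bg^{l_2}}{\partial\bw^{l_2}}\Big\|
\Big\|\frac{\partial^2\bg^{l_3}}{(\partial\bg^{l_3-1})^2}\Big\|_{2,2,1}\Bigg\},
\]
where $\bw^l$ lists the entries of $W^l$. We allow all triples in $[L]^3$, which can only enlarge the maximum. For ADMM-CSNet, the convention in \cite{Shah} is that a change $\bp$ in $\bg^l$ is accompanied by the change $-\bp$ in $\bu^l$. Our proof covers this convention as well as the one in which $\bu^l$ is held fixed.

For fixed $L$ and $R$, bounded inputs, and a standard Gaussian initialization $\bw_0$, Theorems~4 and~5 of \cite{Shah} make the following assertions on $B(\bw_0,R)$.
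\begin{itemize}
\item[(A)] $\cQ_{2,2,1}=O(1)$ with probability one, and $\cQ_\infty(f_s)=\tilde O(1/\sqrt m)$ with probability $1-me^{-c\ln^2m}$ for some $c>0$.
\item[(B)] Consequently, $\|H_s\|\le\sum_{l_1,l_2}\|H_s^{l_1,l_2}\|=\tilde O(1/\sqrt m)$ and $\|\bH\|=\tilde O(\sqrt m)$.
\item[(C)] $\|\bH\|=\tilde\Omega(1/\sqrt m)$.
\item[(D)] If $0<\mu<\lambda_0=\lambda_{\min}(K(\bw_0))$, then the $\mu$-PL$^*$ condition holds for $T$ below a threshold of order $m(\lambda_0-\mu)^2/R^2$, up to logarithms.
\end{itemize}
We prove (A), (B), and (D) with no additional assumption. Assertion (C) is false in this generality. Indeed, $\sigma(0)=0$, so the inputs $\by=0$ and $\bg^0=\bu^0=0$ give $\bff\equiv0$ and $\bH=0$. We prove (C) when $\|\by\|^2/n$ is bounded away from zero. In proving (B) and (C) we bound the two ends of \eqref{eq:sandwich}, so they hold for any tensor norm satisfying \eqref{eq:sandwich}.

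\section{Revisiting the PL$^*$ Condition}

The following is the criterion of \cite{Landscape}, written in terms of singular values of the Jacobian. It applies to any twice continuously differentiable model.

\begin{lemma}
\label{lem:PL}
Let $0<\mu<\lambda_0=\lambda_{\min}(K(\bw_0))$. Suppose that $\|D^2\bff_i\|\le\epsilon$ on $B(\bw_0,R)$ for all $i\in[T]$, and that $\epsilon R\sqrt T\le\sqrt{\lambda_0}-\sqrt\mu$. Then $\lambda_{\min}(K(\bw))\ge\mu$ on this ball, and $\cL$ satisfies the $\mu$-PL$^*$ condition there.
\end{lemma}

\begin{proof}
By the mean value inequality, each of the $T$ row blocks of $J(\bw)-J(\bw_0)$ has norm at most $\epsilon R$. Hence $\|J(\bw)-J(\bw_0)\|\le\epsilon R\sqrt T$, and every $\br\in\R^{mT}$ satisfies
\[
\|J(\bw)^\top\br\|\ge\big(\sqrt{\lambda_0}-\epsilon R\sqrt T\big)\|\br\|\ge\sqrt\mu\,\|\br\|.
\]
This is the eigenvalue bound. When $\br$ is the stacked residual, $J(\bw)^\top\br=\nabla\cL(\bw)$ and $\|\br\|^2=2\cL(\bw)$, which gives the PL$^*$ condition.
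\end{proof}

\section{Optimization Guarantees}

\subsection{Assumptions}

As in \cite{Shah}, the entries of $\bw_0$ are independent $\mathcal N(0,1)$ variables, and the entries of $\by$, $\bg^0$, and $\bu^0$ are bounded in absolute value by a constant $C_0\ge1$. For the upper bounds, we need only that $\sigma$ and $\psi$ are twice continuously differentiable and that, for some $\gamma\ge1$,
\begin{equation}
|\phi(0)|,\ |\phi'(t)|,\ |\phi''(t)|\le\gamma\qquad\text{for all } t\in\R \text{ and } \phi\in\{\sigma,\psi\}.
\label{eq:act}
\end{equation}
For \eqref{eq:sigma}, this holds with $\gamma=1$. To see this, put $\varsigma(t)=1/(1+e^{-t})$ and note that
\begin{equation}
\sigma'(t)=1+\varsigma(t-\lambda)-\varsigma(t+\lambda)\in(0,1),\qquad
\sigma''(t)=\varsigma'(t-\lambda)-\varsigma'(t+\lambda)\in[-\tfrac14,\tfrac14].
\label{eq:derivs}
\end{equation}

Fix $\kappa\ge4+R/\sqrt m$. The choice $\kappa=4+R$ works for all $m$, and $\kappa=5$ works whenever $R\le\sqrt m$. With either choice, the constants
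\[
M=\gamma(3\kappa+2),\qquad b=3C_0M^L,\qquad C=bM^L
\]
do not depend on $m$, $n$, or $T$.

Let $\cE$ be the event that the initial matrices satisfy $\|W_0^l\|\le4\sqrt m$ for all $l\in[L]$. An $N_1\times N_2$ standard Gaussian matrix has norm at most $\sqrt{N_1}+\sqrt{N_2}+t$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary~5.35]{Vershynin}. Taking $t=\sqrt m$ and using $n\le m$ gives
\begin{equation}
\Pr(\cE)\ge1-2Le^{-m/2}.
\label{eq:prob}
\end{equation}
On $\cE$, the triangle inequality shows that every $\bw\in B(\bw_0,R)$ satisfies
\begin{equation}
\|W^l\|\le\kappa\sqrt m,\qquad l\in[L].
\label{eq:weights}
\end{equation}
The rest of the proof of the upper bounds is deterministic and uses only \eqref{eq:weights}.

\begin{lemma}
\label{lem:size}
Let $l\in[L]$. If \eqref{eq:weights} holds for the layers before $l$, then $\|\bh^l\|\le b$ and $\|\bu^{l-1}\|\le b\sqrt m$.
\end{lemma}

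\begin{proof}
Suppose that $\|\bg^{k-1}\|,\|\bu^{k-1}\|\le r\sqrt m$ with $r\ge C_0$. Then $\|\bh^k\|\le3r$. If $k<l$, it follows that $\|\ba^k\|\le(3\kappa+1)r\sqrt m$, and so
\[
\|\bg^k\|,\ \|\bu^k\|\le\gamma\big(\sqrt m+\|\ba^k\|\big)\le Mr\sqrt m.
\]
Starting from $r=C_0$ at $k=1$, we reach $k=l$ with $r=C_0M^{l-1}\le b/3$.
\end{proof}

\subsection{Hessian Spectral Norm}

\subsubsection{Analysis of One Layer}

We carry the weights along as part of the state, so that the network becomes a plain composition. Give $\cS=\R^P\times\R^m\times\R^m$ the norm
\[
\|(\bw,\bg,\bu)\|_\cS=\max\{b\|\bw\|,\|\bg\|,\|\bu\|\},
\]
and use the same symbol for the induced norms of linear and bilinear maps from $\cS$ to itself. For $\xi=(\bw,\bg,\bu)$, define
\[
\alpha_l(\xi)=\frac{W_1^l\by}{\sqrt n}+\frac{W_2^l(\bg-\bu)}{\sqrt m}+\bu,\qquad
\Phi_l(\xi)=\big(\bw,\ \sigma(\alpha_l(\xi)),\ \psi(\alpha_l(\xi))\big).
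\]
With $\xi^l=(\bw,\bg^l,\bu^l)$, the recursion \eqref{eq:net} reads $\xi^l=\Phi_l(\xi^{l-1})$.

\begin{lemma}
\label{lem:layer}
Assume \eqref{eq:weights}. At the point $\xi^{l-1}$, for $\phi\in\{\sigma,\psi\}$ and $\|\delta\|_\cS,\|\delta'\|_\cS\le1$,
\begin{equation}
\|D(\phi\circ\alpha_l)[\delta]\|\le M,\qquad
\|D^2(\phi\circ\alpha_l)[\delta,\delta']\|_1\le M^2.
\label{eq:layer}
\end{equation}
Consequently, $\|D\Phi_l(\xi^{l-1})\|_\cS\le M$ and $\|D^2\Phi_l(\xi^{l-1})\|_\cS\le M^2$.
\end{lemma}

\begin{proof}
Write $\delta=(\bv,\bp,\bq)$, and let $V=[V_1\ V_2]$ be the layer-$l$ matrix of $\bv$, so that $\|V\|\le\|\bv\|\le1/b\le1$. Use primes for the corresponding parts of $\delta'$. The map $\alpha_l$ is quadratic, with
\[
D\alpha_l[\delta]=V\bh^l+\frac{W_2^l(\bp-\bq)}{\sqrt m}+\bq,\qquad
D^2\alpha_l[\delta,\delta']=\frac{V_2(\bp'-\bq')+V_2'(\bp-\bq)}{\sqrt m}.
\]
By Lemma~\ref{lem:size}, \eqref{eq:weights}, and \eqref{eq:norms},
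\begin{equation}
\|D\alpha_l[\delta]\|\le2\kappa+2,\qquad \|D^2\alpha_l[\delta,\delta']\|_1\le4.
\label{eq:alpha}
\end{equation}
The chain rule gives
\begin{align*}
D(\phi\circ\alpha_l)[\delta]&=\phi'(\ba^l)\odot D\alpha_l[\delta],\\
D^2(\phi\circ\alpha_l)[\delta,\delta']&=\phi''(\ba^l)\odot D\alpha_l[\delta]\odot D\alpha_l[\delta']+\phi'(\ba^l)\odot D^2\alpha_l[\delta,\delta'].
\end{align*}
By \eqref{eq:act} and \eqref{eq:norms}, the first vector has Euclidean norm at most $\gamma(2\kappa+2)\le M$. The second has $l_1$-norm at most $\gamma(2\kappa+2)^2+4\gamma\le M^2$. The bounds on $\Phi_l$ follow because $\Phi_l$ leaves $\bw$ unchanged, $M\ge1$, and $\|\cdot\|\le\|\cdot\|_1$.
\end{proof}

\subsubsection{Analysis of $L$ Layers}

Composing the layers now gives the main theorem.

\begin{theorem}
\label{thm:upper}
Consider an $L$-layer LISTA or ADMM-CSNet. On the event $\cE$, which has probability at least $1-2Le^{-m/2}$, the following hold simultaneously for all inputs bounded by $C_0$, all $\bw\in B(\bw_0,R)$, and all $s\in[m]$:
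\begin{gather}
\|D\bff\|\le\frac{C}{\sqrt m},\qquad \|\bH\|\le\frac{LC^2}{\sqrt m},
\label{eq:main}\\
\|H_s\|\le\sum_{l_1,l_2}\|H_s^{l_1,l_2}\|\le\frac{L^3C^2}{\sqrt m},\qquad
\sum_{s'\in[m]}\|H_{s'}\|\le LC^2\sqrt m,
\label{eq:blocks}\\
\cQ_{2,2,1}\le b^2M^4,\qquad \cQ_\infty(f_s)\le\frac{M^L}{\sqrt m}.
\label{eq:Q}
\end{gather}
\end{theorem}

\begin{proof}
Let $\Psi_l=\Phi_l\circ\dots\circ\Phi_1$, with $\Psi_0$ the identity. We claim that, at $\xi^0$,
\begin{equation}
\|D\Psi_l\|_\cS\le M^l,\qquad \|D^2\Psi_l\|_\cS\le lM^{2l}.
\label{eq:chain}
\end{equation}
This is clear for $l=0$. For $l\ge1$, we have $D\Psi_l=D\Phi_l\,D\Psi_{l-1}$ and
\[
D^2\Psi_l[\delta,\delta']=D^2\Phi_l\big[D\Psi_{l-1}[\delta],D\Psi_{l-1}[\delta']\big]+D\Phi_l\big[D^2\Psi_{l-1}[\delta,\delta']\big].
\]
By Lemma~\ref{lem:layer} and induction, the two norms are at most $M^l$ and $M^{2l}+(l-1)M^{2l-1}\le lM^{2l}$. This proves \eqref{eq:chain}.

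Now $\sqrt m\,\bff$ is the middle component of $\Psi_L(\bw,\bg^0,\bu^0)$, and a unit weight direction $\bv$ has $\|(\bv,0,0)\|_\cS=b$. Hence \eqref{eq:chain} gives \eqref{eq:main}. Since $\|H_s^{l_1,l_2}\|\le\|H_s\|\le\|\bH\|$, summation and the triangle inequality give \eqref{eq:blocks}.

A unit direction $\bp$ in the variable $\bg$ corresponds to $(0,\bp,0)$ or $(0,\bp,-\bp)$, and both have $\cS$-norm $1$. By \eqref{eq:layer}, the three terms defining $\cQ_{2,2,1}$ are therefore at most $b^2M^2$, $(bM)(bM^2)$, and $(bM)^2M^2$. Likewise, $\|\partial\bg^L/\partial\bg^l\|\le M^{L-l}$. This holds whether the matrix is computed through $\Phi_L\circ\dots\circ\Phi_{l+1}$ or, as in \cite{Shah}, by multiplying the matrices $\partial\bg^k/\partial\bg^{k-1}$. The vector $\sqrt m\,\partial f_s/\partial\bg^l$ is a row of this matrix, so its entries are at most $M^{L-l}$ in absolute value. This proves \eqref{eq:Q}.
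\end{proof}

Theorem~\ref{thm:upper} contains (A) and (B), including their probabilities. First, for any $c>0$, we have $2Le^{-m/2}\le me^{-c\ln^2m}$ for all large $m$. Second, the failure probabilities in \eqref{eq:prob} are summable in $m$. By the Borel--Cantelli lemma, with probability one $\cE$ holds at all sufficiently large widths, however their initializations are coupled. Thus $\cQ_{2,2,1}=O(1)$ with probability one.

The next theorem is the corrected form of (C). It shows that the order of the Hessian bound in \eqref{eq:main} is exact.

\begin{theorem}
\label{thm:lower}
Let $\sigma$ be given by \eqref{eq:sigma}, and fix $R>0$ and $c_y>0$. There are positive constants $c_1,c_2,m_0$, depending only on $L,R,C_0,c_y,\lambda$, with the following property. For $m\ge m_0$ and any fixed inputs bounded by $C_0$ with $\|\by\|\ge c_y\sqrt n$, with probability at least $1-2Le^{-m/2}-e^{-c_2m}$,
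\[
\|\bH\|\ge\max_{s\in[m]}\|H_s\|\ge\frac{c_1}{\sqrt m}\qquad\text{for all }\bw\in B(\bw_0,R).
\]
\end{theorem}

We defer its proof to the Appendix, since nothing below depends on it.

\subsection{Conditions for the PL$^*$ Property}

\begin{theorem}
\label{thm:PL}
Consider an $L$-layer LISTA or ADMM-CSNet on the event $\cE$, and let $0<\mu<\lambda_0=\lambda_{\min}(K(\bw_0))$. The loss satisfies the $\mu$-PL$^*$ condition on $B(\bw_0,R)$ if
\begin{equation}
T\le\frac{m\,(\sqrt{\lambda_0}-\sqrt\mu)^2}{L^2C^4R^2}.
\label{eq:T1}
\end{equation}
In particular, it does so if
\begin{equation}
T\le\frac{m^2(\lambda_0-\mu)^2}{4L^2C^6R^2}.
\label{eq:T2}
\end{equation}
\end{theorem}

\begin{proof}
The bound \eqref{eq:main} holds for all samples at once, so Lemma~\ref{lem:PL} with $\epsilon=LC^2/\sqrt m$ gives the first claim. Next, $\lambda_0$ is at most any diagonal entry of $K(\bw_0)$, so $\lambda_0\le C^2/m$ by \eqref{eq:main}. Therefore
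\[
(\sqrt{\lambda_0}-\sqrt\mu)^2=\frac{(\lambda_0-\mu)^2}{(\sqrt{\lambda_0}+\sqrt\mu)^2}\ge\frac{m(\lambda_0-\mu)^2}{4C^2},
\]
and \eqref{eq:T2} implies \eqref{eq:T1}.
\end{proof}

Since $m^2\ge m$, this proves (D) with a factor of $m$ to spare. Note that $\lambda_0$ itself depends on the width and is at most $C^2/m$. The powers of $m$ in these conditions therefore do not by themselves show that the admissible $T$ grows with $m$.

\section{Conclusion}

A layer of LISTA or ADMM-CSNet has first and second derivatives that are bounded independently of the dimensions whenever the weight matrices have norm $O(\sqrt m)$. The Hessian upper bounds and the PL$^*$ guarantee of \cite{Shah} follow from this fact, the chain rule, and the output factor $1/\sqrt m$. The same proof applies to every activation satisfying \eqref{eq:act}. As in \cite{Shah}, positivity of $\lambda_0$ is a hypothesis of the PL$^*$ guarantee. We have not revisited the separate comparison with feed-forward networks in \cite[Theorem~6]{Shah}.

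\appendix

\textit{Proof of Theorem~\ref{thm:lower}:}
Take $\kappa=4+R$. We show that at every point of the ball some entry of $\ba^L$ lies in $[1,4]$, where $\sigma''$ is bounded away from zero.

Condition on values of $W_0^1,\dots,W_0^{L-1}$ with norms at most $4\sqrt m$. The entries $a_s^L(\bw_0)$ are then independent Gaussians with means $u_s^{L-1}$ and common standard deviation $\|\bh^L\|$. By the hypothesis on $\by$ and Lemma~\ref{lem:size}, we have $c_y\le\|\bh^L\|\le b$, and at least $m/2$ of the means lie in $[-2b,2b]$. Each entry with such a mean falls in $[2,3]$ with probability at least
\[
\theta=\frac{1}{b\sqrt{2\pi}}\exp\Big(-\frac{(3+2b)^2}{2c_y^2}\Big).
\]
Let $N$ be the number of entries of $\ba^L(\bw_0)$ in $[2,3]$. It is a sum of $m$ independent indicators, and $\mathbb EN\ge\theta m/2$. Hoeffding's inequality \cite{Hoeffding} states that such a sum satisfies $\Pr(N\le\mathbb EN-t)\le e^{-2t^2/m}$ for $t>0$. Taking $t=\theta m/4$ and removing the conditioning, we find that $\cE$ and $N>\theta m/4$ both hold with probability at least $1-2Le^{-m/2}-e^{-\theta^2m/8}$. We work on this event, and set $c_2=\theta^2/8$ and $m_0=4C^2R^2/\theta$.

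Since $\ba^L=\alpha_L(\Psi_{L-1}(\bw,\bg^0,\bu^0))$, the bounds \eqref{eq:alpha} and \eqref{eq:chain} show that $\ba^L$ is $C$-Lipschitz in $\bw$ on the ball. For any $\bw$ in the ball, at most $C^2R^2$ entries of $\ba^L(\bw)$ therefore differ from their initial values by more than $1$. For $m\ge m_0$ we have $N>C^2R^2$, so $a_s^L(\bw)\in[1,4]$ for some $s$.

Let $\bv$ be the unit weight direction whose only nonzero part is row $s$ of layer $L$, equal to $(\bh^L)^\top/\|\bh^L\|$, with $\bh^L$ evaluated at $\bw$. As $\bh^L$ does not depend on $W^L$,
\[
f_s(\bw+t\bv)=\frac{1}{\sqrt m}\,\sigma\big(a_s^L(\bw)+t\|\bh^L\|\big).
\]
Differentiating twice at $t=0$ and using $\|\bh^L\|\ge\|\by\|/\sqrt n\ge c_y$ gives $\|H_s\|\ge c_1/\sqrt m$, where $c_1=c_y^2\min_{t\in[1,4]}\sigma''(t)$. Finally, $\varsigma'$ is even and strictly decreasing on $[0,\infty)$, and $|t-\lambda|<t+\lambda$ for $t>0$. By \eqref{eq:derivs}, $\sigma''>0$ on $(0,\infty)$, so $c_1>0$. \hfill\qedsymbol

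\begin{thebibliography}{99}

\bibitem{Gregor}
K.~Gregor and Y.~LeCun, ``Learning fast approximations of sparse coding,'' in \emph{Proc. Int. Conf. Mach. Learn.}, pp.~399--406, 2010.

\bibitem{Yang}
Y.~Yang, J.~Sun, H.~Li, and Z.~Xu, ``ADMM-CSNet: A deep learning approach for image compressive sensing,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~42, no.~3, pp.~521--538, 2020.

\bibitem{Landscape}
C.~Liu, L.~Zhu, and M.~Belkin, ``Loss landscapes and optimization in over-parameterized non-linear systems and neural networks,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~59, pp.~85--116, 2022.

\bibitem{Shah}
S.~B. Shah, P.~Pradhan, W.~Pu, R.~Randhi, M.~R.~D. Rodrigues, and Y.~C. Eldar, ``Optimization guarantees of unfolded ISTA and ADMM networks with smooth soft-thresholding,'' arXiv:2309.06195, 2023, with supporting material. Theorem numbers refer to this version.

\bibitem{Pu}
W.~Pu, Y.~C. Eldar, and M.~R.~D. Rodrigues, ``Optimization guarantees for ISTA and ADMM based unfolded networks,'' in \emph{Proc. IEEE Int. Conf. Acoust., Speech, Signal Process.}, 2022.

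\bibitem{Survey}
N.~Shlezinger, S.~Segarra, Y.~Zhang, D.~Avrahami, Z.~Davidov, T.~Routtenberg, and Y.~C. Eldar, ``Deep unfolding: Recent developments, theory, and design guidelines,'' arXiv:2512.03768, 2025.

\bibitem{Linearity}
C.~Liu, L.~Zhu, and M.~Belkin, ``On the linearity of large non-linear models: When and why the tangent kernel is constant,'' in \emph{Proc. Adv. Neural Inf. Process. Syst.}, vol.~33, pp.~15954--15964, 2020.

\bibitem{Roulet}
V.~Roulet and Z.~Harchaoui, ``An elementary approach to convergence guarantees of optimization algorithms for deep networks,'' arXiv:2002.09051, 2020.

\bibitem{Davis}
D.~Davis and D.~Drusvyatskiy, ``When do spectral gradient updates help in deep learning?'' arXiv:2512.04299, 2025.

\bibitem{Banerjee}
A.~Banerjee, P.~Cisneros-Velarde, L.~Zhu, and M.~Belkin, ``Restricted strong convexity of deep learning models with smooth activations,'' arXiv:2209.15106, 2022.

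\bibitem{Chizat}
L.~Chizat, E.~Oyallon, and F.~Bach, ``On lazy training in differentiable programming,'' in \emph{Proc. Adv. Neural Inf. Process. Syst.}, vol.~32, 2019.

\bibitem{Eckstein}
J.~Eckstein and D.~P. Bertsekas, ``On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators,'' \emph{Math. Program.}, vol.~55, pp.~293--318, 1992.

\bibitem{Vershynin}
R.~Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in \emph{Compressed Sensing: Theory and Applications}, Cambridge University Press, 2012; arXiv:1011.3027.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\end{thebibliography}

\end{document}
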